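\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rmt}{R^{\mathrm{mt}}}
\newcommand{\Ral}{R^{\mathrm{mt}}_{\mathrm{AL}}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}

\title{Multitask Learning with Minimax Regret:\\ from Multiscale Confidence Bounds to Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel bandits with $N$ tasks whose reward functions have RKHS norm at most $B$ and lie within distance $\epsilon B$ of their average. Sessa, Laforgue, Cesa-Bianchi and Krause showed that sharing data reduces the regret when $\epsilon$ is very small. We determine by how much it can be reduced, for all $N$, $\epsilon$ and horizons $T$. For fixed $B$ and task sequences chosen in advance, the minimax regret is
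\[
\sqrt{T\big(\Gamma(T)+N\,\Gamma(\epsilon^2T/N)\big)}
\]
up to factors polylogarithmic in $T$ and in the size of the discretized domain, where $\Gamma$ is the single-task information gain. This holds for every non-constant continuous kernel on a compact domain. For Mat\'ern kernels, it improves by a power of $T$ on the best of the known guarantees for independent learning, pooling, and multitask kernels. The main tool is a multiscale regression whose bias is controlled on average over the rounds. The same algorithm improves the bound of Sessa et al.\ for adaptively chosen tasks. Finally, we show that multitask active learning has the same minimax rate.
\end{abstract}

\section{Introduction}

A learner facing $N$ similar optimization tasks has two things to learn: what the tasks share, and how each one deviates from the rest. Ideally it would pay for the shared part once, and for each deviation only as much as if the shared part were known.

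Sessa et al.~\cite{sessa} formalize this problem with functions $f_1,\dots,f_N$ in a reproducing kernel Hilbert space (RKHS), of norm at most $B$ and within $\epsilon B$ of their average. Let $\gamma_T$ be the single-task maximum information gain, $\bar\gamma=\gamma_T+\ln(1/\delta)$, and $R^{\rm st}=B\sqrt{T\gamma_T}+\sqrt{T\gamma_T\bar\gamma}$. Their main result \cite[Theorem~2]{sessa} bounds the regret, up to $\log N$ factors, by
\begin{equation}\label{eq:old}
\min\Big\{\sqrt N R^{\rm st},\ \ R^{\rm st}+\epsilon BT^{3/2}\big(\sqrt{\bar\gamma}+\epsilon\sqrt T\big),\ \ R^{\rm st}+\epsilon BT\sqrt N\big(\sqrt{\bar\gamma}+\epsilon\sqrt{NT}\big)\Big\}.
\end{equation}
Better bounds follow from modern single-task methods, see Table~\ref{tab}. None of them reaches the ideal above. The difficulty is that different tasks are sampled in different regions, and their deviations can add up when the data are merged.

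In this work we show that the ideal is attainable. Let $\Gamma$ be the extension of the information gain to real sample sizes, defined in \eqref{eq:Gamma}, and set
\begin{equation}\label{eq:rate}
\mathcal R(T,N,\epsilon)=\sqrt{T\big(\Gamma(T)+N\,\Gamma(\epsilon^2T/N)\big)}.
\end{equation}
The first term is the regret of one task played for $T$ rounds. The second is the regret of $N$ unrelated tasks of norm $\epsilon$, each played for $T/N$ rounds. We prove a \emph{multiscale confidence bound} (Theorem~\ref{thm:conf}) and use it to obtain an algorithm with regret $\widetilde O(B\mathcal R)$ on every fixed task sequence (Theorem~\ref{thm:main}). A \emph{matching lower bound} holds for every non-constant kernel, both online (Corollary~\ref{cor:minimax}) and in the active learning protocol of \cite{sessa} (Theorem~\ref{thm:lower}). If tasks are chosen adaptively, only the first term of our upper bound grows. For fixed $B$ and up to logarithms, the result is still never worse than \eqref{eq:old} (Corollary~\ref{cor:adaptive}), but we do not prove that it is optimal in that case.

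\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Approach & Regret bound & Example\\
\midrule
\texttt{MT-UCB} \cite{sessa} & Equation \eqref{eq:old} & $T$\\
Independent learners \cite{valko,camilleri} & $\sqrt{TN\,\Gamma(T/N)}$ & $T^{5/6}$\\
Pooling, via \cite{zhang,iwazaki,maran} & $\sqrt{T\,\Gamma(T)}+\epsilon T$ & $T^{5/6}$\\
Multitask kernel, via \cite{valko} & $\sqrt{T(\Gamma(T)+N\Gamma(\epsilon^2T))}$ & $T^{5/6}$\\
This work (upper and lower bound) & $\sqrt{T(\Gamma(T)+N\Gamma(\epsilon^2T/N))}$ & $T^{3/4}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for fixed task sequences and constant $B$, without logarithmic factors. The example is the Mat\'ern kernel on $[0,1]^d$ with $\nu=d/2$, $N=T^{1/3}$ and $\epsilon=T^{-1/6}$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Related work.}
The closest work is \cite{sessa}, whose model and two protocols we adopt. It builds on the multitask kernels of \cite{evgeniou} and their use for bandits in \cite{gang}; see \cite{wu} for general graphs. The three middle rows of Table~\ref{tab} are not stated in the cited papers, but follow from them. For pooling, one ignores the task index and runs an adversarial kernel bandit algorithm \cite{zhang,iwazaki}, since the best fixed action loses at most $2\epsilon B$ per round. Methods for misspecified models generally multiply the term $\epsilon T$ by $\sqrt{\gamma_T}$ \cite{lsw,bogunovic}, a factor that \cite{maran} removes for Mat\'ern kernels. For the fourth row, one runs SupKernelUCB \cite{valko} with the kernel $(1+N\epsilon^2\mathbf 1\{i=i'\})k(x,x')$, for which the multitask function has norm at most $\sqrt2B$.

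Related similarity models have been studied for multi-armed bandits \cite{wang}, linear contextual bandits \cite{do}, and linear bandits with Gaussian task parameters \cite{huang}. The last of these obtains matching bounds by pooling first and then learning separately. In our model too, the better of pooling and independent learning is nearly optimal when the kernel has a flat spectrum. Our gain over these two strategies appears when the spectrum has several scales, so that some directions should be shared while others are learned per task.

We use several known techniques: elimination with optimal designs \cite{kw,lsw}, regularized importance-weighted estimates \cite{camilleri}, separate data for each accuracy level \cite{auer,valko}, the be-the-leader inequality \cite{kalai}, and a recursive proof of self-normalized concentration in the style of \cite{dani,zhou}. The single-task hard functions in our lower bound are those of Ma and Scarlett~\cite{ma}. Our main contribution is the multiscale estimator, together with the design and the analysis that turn its average bias into a regret bound.

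\medskip\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$ and $\|v\|_A^2=\ip{v}{Av}$. Norms without a subscript are RKHS norms. The letters $c$ and $C$ denote positive universal constants.

\section{Multiscale Confidence Bounds for Multitask Kernel Regression}\label{sec:conf}

This section presents the model and the confidence bound on which Sections~\ref{sec:online} and~\ref{sec:active} rely. The proofs are in the Appendix.

\subsection{Model and information gain}

Let $\X$ be a compact metric space, for instance a finite set. Let $k$ be a continuous kernel on $\X$ with $\max_xk(x,x)=1$, RKHS $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. For $B\ge1$ and $\epsilon\in(0,2]$, the tasks $f_1,\dots,f_N\in\mathcal H$ satisfy
\begin{equation}\label{eq:model}
\|f_i\|\le B,\qquad \|f_i-\favg\|\le\epsilon B,\qquad\text{where }\favg=\frac1N\sum_{i=1}^Nf_i.
\end{equation}
Measuring task $i_t$ at $x_t$ returns $y_t=f_{i_t}(x_t)+\xi_t$. The $\xi_t$ are i.i.d., $1$-sub-Gaussian, and independent of everything that precedes them.

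\paragraph{Information gain.}
Let $\gamma_n=\max_{x_1,\dots,x_n}\frac12\ln\det\big(I+[k(x_s,x_t)]_{s,t\le n}\big)$. A \emph{design} is a probability distribution $\pi$ on $\X$. We write $\Sigma_\pi=\E_{x\sim\pi}[\phi(x)\otimes\phi(x)]$ and define, for real $u>0$,
\begin{equation}\label{eq:Gamma}
\Gamma(u)=\max_\pi\ \ln\det(I+u\Sigma_\pi).
\end{equation}
The maximum exists by compactness. A finite set $\X_0\subseteq\X$ is a \emph{$\rho$-net} if every $x\in\X$ has some $x'\in\X_0$ with $\|\phi(x)-\phi(x')\|\le\rho$. We record some elementary facts.

\begin{prop}\label{prop:gain}
\textup{(i)} $\Gamma(u)$ is nondecreasing, $\Gamma(u)/u$ is nonincreasing, and $\ln(1+u)\le\Gamma(u)\le u$.
\textup{(ii)} $2\gamma_n\le\Gamma(n)\le6\gamma_n$ for every integer $n\ge1$.
\textup{(iii)} For every $n\ge 1$ there is a $10\sqrt{\gamma_n/n}$-net of size at most $e^{4\gamma_n}$.
\end{prop}

\subsection{Multiscale confidence bounds}\label{sec:multi}

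\textbf{How deviations add up.}
Take the linear kernel on the unit ball of $\mathbb R^N$, with basis $e_1,\dots,e_N$ and all-ones vector $\mathbf 1$. For $\epsilon\le N^{-1/2}$, the tasks $f_i=\pm\epsilon B(\mathbf 1-e_i)$, with a common sign, satisfy \eqref{eq:model}. If task $i$ is only measured at $e_i$, then every direction is measured, yet the data do not depend on the sign. At $x=\mathbf 1/\sqrt N$ we have $f_i(x)=\pm\epsilon B(N-1)/\sqrt N$. Hence a deviation of size $\epsilon B$ can cause an error of order $\epsilon B\sqrt N$ in any estimator. To avoid paying this factor, we match each direction to a regression that reflects how heavily the current design samples it.

\paragraph{Normalization.}
Fix a finite set $\X_0\subseteq\X$. We project all functions on the span of $\phi(\X_0)$, so that all operators are matrices, and divide all rewards by $3B$. Keeping the same names and writing $g_i=f_i-\favg$, we have
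\begin{equation}\label{eq:norm}
\|f_i\|\le1,\qquad\|g_i\|\le\epsilon,\qquad\E\big[e^{y_t^2}\mid\text{past},i_t,x_t\big]\le2.
\end{equation}
Indeed, $y_t^2\le\frac29(1+\xi_t^2)$, and $\E e^{s\xi_t^2/2}\le(1-s)^{-1/2}$ for $s\in[0,1)$.

\paragraph{The estimator.}
Let $\lambda_1>0$ and $\lambda_r=2^{1-r}\lambda_1$ for $r\in[m]$. For a design $\pi$ on $\X_0$, define
\[
P_r(\pi)=\lambda_r(\Sigma_\pi+\lambda_rI)^{-1},\qquad W_r(\pi)=\Sigma_\pi P_r(\pi)=\lambda_r\big(I-P_r(\pi)\big),\qquad F_r(\pi)=P_r(\pi)-P_{r+1}(\pi),
\]
with $P_{m+1}=0$. Then $I=(I-P_1)+F_1+\dots+F_m$. The operator $I-P_1$ selects the heavily sampled directions, which each task will learn on its own. For $r<m$, the operator $F_r$ selects the directions where $\Sigma_\pi$ has eigenvalue about $\lambda_r$, and $F_m$ selects the rest.

Consider a set of rounds $\T\subseteq[T]$. In each round $t\in\T$, the point $x_t$ is drawn from a design $\pi_t$ on $\X_0$. The task $i_t$, the design $\pi_t$, and the event $\{t\in\T\}$ are \emph{predictable}, meaning that they are determined before this draw. We write $\Sigma_t,P_{t,r},W_{t,r},F_{t,r}$ for the operators of $\pi_t$. Given $\alpha\ge1$, we run one regression for each scale $r$ on the data of all tasks:
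\begin{equation}\label{eq:theta}
V_{t,r}=\alpha I+\sum_{s\in\T,\,s\le t}W_{s,r},\qquad\hat\theta_{t,r}=V_{t,r}^{-1}\sum_{s\in\T,\,s\le t}y_s\,P_{s,r}\phi(x_s).
\end{equation}
The shared estimate and its width are
\begin{equation}\label{eq:mu}
\mu_t(x)=\sum_{r=1}^m\ip{F_{t,r}\phi(x)}{\hat\theta_{t,r}},\qquad\sigma_t^2(x)=\alpha m\sum_{r=1}^m\|P_{t,r}\phi(x)\|^2_{V_{t,r}^{-1}}.
\end{equation}
Note that $\sigma_t$ is a function of the designs alone.

\begin{thm}[Multiscale confidence bounds]\label{thm:conf}
Assume \eqref{eq:norm}, $L\ge1$, and $\lambda_m\epsilon^2T\le\alpha$. Suppose that either
\begin{itemize}
\item[\textup{(a)}] $\T$ and $(i_t,\pi_t)_{t\in\T}$ are deterministic and $\alpha\ge L$, or
\item[\textup{(b)}] $\alpha\ge2L+\Gamma(T/\alpha)$.
\end{itemize}
Then there are random variables $b_t\ge0$ with $\sum_{t\in\T}b_t^2\le m\epsilon^2|\T|$ such that, with probability at least $1-2mT|\X_0|e^{-L}$,
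\[
\big|\mu_t(x)-\ip{P_{t,1}\phi(x)}{f_{i_t}}\big|\le8\,\sigma_t(x)+b_t\,\|\phi(x)\|_{P_{t,1}}\qquad\forall\,t\in\T,\ x\in\X_0.
\]
\end{thm}

An oracle that knew $\favg$ and used it in place of every $\hat\theta_{t,r}$ would have error at most $\epsilon\|\phi(x)\|_{P_{t,1}}$. A single $b_t$ may be much larger than $\epsilon$, but the root mean square of the $b_t$ is at most $\epsilon\sqrt m$. We will need only about $\log_2N$ scales.

\section{Minimax Guarantees for Multitask Online Learning}\label{sec:online}

In each round $t\in[T]$, the learner is shown $i_t\in[N]$, chooses $x_t\in\X$, and observes $y_t$. Its regret is
\[
\Rmt(T)=\sum_{t=1}^T\Big(\max_{x\in\X}f_{i_t}(x)-f_{i_t}(x_t)\Big).
\]
The task sequence is \emph{oblivious} if it is fixed in advance, and \emph{adaptive} if $i_t$ may depend on the past. In both cases it is unknown to the learner and may be arbitrarily unbalanced. As in \cite[Theorem~2]{sessa}, the learner knows $T$, $N$, $B$ and $\epsilon$. The algorithm works with the normalized rewards \eqref{eq:norm}, while all regret statements are in the original units.

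\subsection{Algorithm and regret guarantees}

Our algorithm \texttt{MT-MSE} (multiscale elimination) takes a $\rho$-net $\X_0$, a confidence level $\delta\in(0,1)$, and a parameter $\alpha$. Let
\[
L=4+\ln\big(T^3|\X_0|/\delta\big).
\]

\paragraph{Blocks.}
If $\epsilon^2T\ge NL$ (the \emph{separate} case), set $M=N$ and cut the rounds of each task into consecutive \emph{blocks} of $\lceil T/N\rceil$ rounds, the last one possibly shorter. Otherwise (the \emph{pooled} case), set $M=1$ and put all rounds in one block. Since $\epsilon^2\le4\le L$, we have $M\le T$. In both cases there are at most $2M$ blocks, each with at most $2T/M$ rounds.

\paragraph{Parameters.}
For levels $\ell=0,1,2,\dots$, set
\begin{gather*}
m=1+\lceil\log_2M\rceil,\qquad\lambda_1=\frac{ML}{\epsilon^2T},\qquad H=ML\,\Gamma(1/\lambda_1)+\alpha m^2\,\Gamma(T/\alpha),\\
n_\ell=4^\ell,\qquad\Delta_\ell=\sqrt{\frac{2H}{Mn_\ell}},\qquad c_\ell=\frac{n_\ell\Delta_\ell}{L}.
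\end{gather*}
Every block has a level, initially $0$, and an active set, initially $\X_0$. Let $\T_\ell$ be the set of rounds whose block is at level $\ell$ when they are played. Each level keeps its own copy of \eqref{eq:theta}--\eqref{eq:mu}, with $\T=\T_\ell$. This copy is shared by all blocks.

\medskip\noindent\textbf{Algorithm 1} (\texttt{MT-MSE}). In round $t$, let $j$ be the current block, $\ell$ its level, and $A$ its active set.
\begin{enumerate}
\item Let $\pi_t$ maximize, over designs on $A$ and with a fixed rule for ties,
\[
\Phi_t(\pi)=\frac L{n_\ell}\ln\det\big(I+\Sigma_\pi/\lambda_1\big)+\alpha m\sum_{r=1}^m\ln\det\big(V_{t-1,r}+W_r(\pi)\big).
\]
\item Play $x_t\sim\pi_t$, observe $y_t$, and update the regressions of level $\ell$. For $x\in A$, let
\[
Z_t(x)=y_t\ip{\phi(x)}{(\Sigma_t+\lambda_1I)^{-1}\phi(x_t)},\qquad w_t^2(x)=\frac L{n_\ell}\|\phi(x)\|^2_{(\Sigma_t+\lambda_1I)^{-1}}+\sigma_t^2(x).
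\]
Let $\bar Z_t(x)$ be $Z_t(x)$ clipped to $[-c_\ell,c_\ell]$. Call the round \emph{precise} if $\max_{x\in A}w_t(x)\le\Delta_\ell$.
\item If block $j$ now has $n_\ell$ precise rounds at level $\ell$, then \emph{phase} $(j,\ell)$ is complete. In that case, let $\hat f_{j,\ell}$ be the average of $\bar Z_t+\mu_t$ over these $n_\ell$ rounds, and move the block to level $\ell+1$ with active set
\[
\Big\{x\in A:\ \hat f_{j,\ell}(x)\ge\max_{x'\in A}\hat f_{j,\ell}(x')-22\Delta_\ell\Big\}.
\]
\end{enumerate}

Step 1 is a concave maximization, because $W_r$ is an operator concave function of $\Sigma_\pi$. Its gradient at $\pi_t$ is $w_t^2$, which gives the following lemma.

\begin{lem}\label{lem:count}
For every task sequence and every level $\ell$, we have $|\T_\ell|\le3Mn_\ell=6H/\Delta_\ell^2$.
\end{lem}

A block with a large bias may eliminate its best action. However, the loss lasts only until the block ends, and Theorem~\ref{thm:conf} bounds the total bias over the blocks. This leads to our main result.

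\begin{thm}\label{thm:main}
Assume \eqref{eq:model}. If the task sequence is oblivious, let $\alpha=L$. If it is adaptive, let $\alpha$ be any number with $\alpha\ge2L+\Gamma(T/\alpha)$. With probability at least $1-\delta$, \textup{\texttt{MT-MSE}} satisfies
\[
\Rmt(T)\le CB\ln^{5/2}(2T)\sqrt{T\left(\alpha\,\Gamma\Big(\frac T\alpha\Big)+NL\,\Gamma\Big(\frac{\epsilon^2T}{NL}\Big)\right)}+B\rho T.
\]
In the oblivious case, this is at most $CB\ln^{5/2}(2T)\sqrt L\;\mathcal R(T,N,\epsilon)+B\rho T$.
\end{thm}

For finite $\X$ one can take $\X_0=\X$ and $\rho=0$. If $\phi$ is H\"older continuous on $[0,1]^d$, as for the Mat\'ern and squared exponential kernels, a grid gives $\rho=1/T$ and $L=O(\ln(2T/\delta))$.

To compare with \eqref{eq:old} for adaptive tasks and without any smoothness assumption, take the net of Proposition~\ref{prop:gain}(iii) with $n=T$, and $\alpha=2L+\Gamma(T)$. As $\gamma_T\ge\frac12\ln(1+T)$, both $L$ and $\alpha$ are $O(\bar\gamma)$. Moreover, $NL\,\Gamma(\epsilon^2T/(NL))\le\min\{\epsilon^2T,\,NL\,\Gamma(T)\}$. Theorem~\ref{thm:main} therefore implies the following weaker statement.

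\begin{cor}\label{cor:adaptive}
With these choices, for every adaptive task sequence, with probability at least $1-\delta$,
\[
\Rmt(T)\le CB\ln^{5/2}(2T)\,\min\Big\{\sqrt{NT\gamma_T\bar\gamma},\ \ \sqrt{T\gamma_T\bar\gamma}+\epsilon T\Big\}.
\]
\end{cor}

This never exceeds \eqref{eq:old} by more than a factor $CB\ln^{5/2}(2T)$. It removes the factor $\sqrt{\min\{N,T\}\bar\gamma}$ from the term linear in $\epsilon$, and it removes the quadratic term altogether.

\subsection{The minimax rate}

Let $R^\star$ be the infimum over algorithms of the largest expected regret, over all tasks satisfying \eqref{eq:model} and all oblivious task sequences, under standard Gaussian noise. Let $\kappa=\max_{x,x'}\|\phi(x)-\phi(x')\|$, which is positive unless $k$ is constant. Theorem~\ref{thm:main} with $\delta=1/(2T)$ and Theorem~\ref{thm:lower} below give the following.

\begin{cor}\label{cor:minimax}
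For all $T,N\ge1$, $B\ge1$, $\epsilon\in(0,2]$, and every $(1/T)$-net $\X_0$,
\[
\frac{c\,\kappa}{\sqrt{\ln(2T)}}\ \le\ \frac{R^\star}{\mathcal R(T,N,\epsilon)}\ \le\ CB\ln^{5/2}(2T)\sqrt{\ln(2T|\X_0|)}.
\]
\end{cor}

\paragraph{Mat\'ern kernels.}
For the Mat\'ern-$\nu$ kernel on $[0,1]^d$, it is shown in \cite{janz} that $\gamma_n=\Theta(n^p)$ with $p=d/(2\nu+d)$. By Proposition~\ref{prop:gain}, $\Gamma(u)=\Theta(\min\{u,u^p\})$. Hence, for fixed $B$ and up to powers of $\ln T$,
\[
R^\star\ \asymp\ T^{\frac{1+p}2}+\min\Big\{\epsilon T,\ \ \epsilon^pN^{\frac{1-p}2}T^{\frac{1+p}2}\Big\}.
\]
In particular, $N$ tasks cost no more than one as soon as $\epsilon\le N^{-\nu/d}$, \emph{whatever the horizon}. The pooling bound gives this only for $\epsilon\le T^{-\nu/(2\nu+d)}$.

Bound \eqref{eq:old} led the authors of \cite{sessa} to suggest that the benefit of sharing may fade as each task collects more data. For Mat\'ern kernels and $T\ge N/\epsilon^2$, the ratio of $R^\star$ to the rate of independent learning is $\max\{\epsilon^p,N^{-(1-p)/2}\}$, so it depends on $T$ at most through logarithmic factors.

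\section{Multitask Active Learning}\label{sec:active}

\textbf{Learning protocol and regret.}
In the active protocol of \cite{sessa}, the learner proposes an action $x_t^i$ for every task. It then selects $i_t$ itself and observes $f_{i_t}(x_t^{i_t})+\xi_t$. The regret is
\[
\Ral(T)=\sum_{t=1}^T\frac1N\sum_{i=1}^N\Big(\max_{x\in\X}f_i(x)-f_i(x_t^i)\Big).
\]
Every online algorithm has a \emph{uniform-query version}. For each $i$, draw $x_t^i$ as the algorithm would if it were shown task $i$. Then draw $i_t$ uniformly and independently, and pass $(i_t,x_t^{i_t},y_t)$ to the algorithm.

This simulates an online run on i.i.d.\ uniform tasks, which is oblivious once we condition on the task sequence. The $t$-th term of $\Ral$ is the conditional expectation of the $t$-th term of $\Rmt$, given the past and $(x_t^i)_i$. Therefore $\E\Ral(T)=\E\Rmt(T)$. Since the terms lie in $[0,2B]$, the Azuma--Hoeffding inequality also gives the following.

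\begin{cor}\label{cor:active}
With probability at least $1-2\delta$, the uniform-query version of \textup{\texttt{MT-MSE}} with $\alpha=L$ satisfies
\[
\Ral(T)\le CB\ln^{5/2}(2T)\sqrt L\;\mathcal R(T,N,\epsilon)+B\rho T+B\sqrt{2T\ln(1/\delta)}.
\]
\end{cor}

This improves on \cite[Corollary~2]{sessa}, which bounds $\Ral$ by \eqref{eq:old}. In the worst case, no rule for choosing the queries does substantially better.

\begin{thm}\label{thm:lower}
Let the noise be standard Gaussian. For all $T,N\ge1$, $B\ge1$, $\epsilon\in(0,2]$, and every active learner, there are tasks satisfying \eqref{eq:model} such that
\[
\E\,\Ral(T)\ge\frac{c\,\kappa}{\sqrt{\ln(2T)}}\;\mathcal R(T,N,\epsilon).
\]
For every online learner, the same bound holds for $\E\Rmt(T)$, for some tasks satisfying \eqref{eq:model} and some oblivious task sequence.
\end{thm}

\section{Future Directions}

Three questions remain. First, for adaptive task sequences our bound on the shared part can exceed the lower bound by a factor of up to about $\sqrt{\gamma_T}$, and we do not know whether this is necessary. Second, \texttt{MT-MSE} needs an upper bound on the task deviation. Adaptation to unknown $\epsilon$ is studied in \cite{sessa} for the rate \eqref{eq:old}, and we make no such claim for \eqref{eq:rate}. Third, we have not determined the exact logarithmic factors or the dependence on large $B$.

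\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Multitask Regression and Multiscale Confidence Bounds}

\subsection{Proof of Proposition~\ref{prop:gain}}

(i) For each $\pi$, the map $u\mapsto\ln\det(I+u\Sigma_\pi)$ is nondecreasing, concave, zero at $u=0$, and at most $u\tr\Sigma_\pi\le u$. A point mass at some $x$ with $k(x,x)=1$ gives $\ln(1+u)$.

(ii) Empirical distributions give $\Gamma(n)\ge2\gamma_n$. Conversely, let $U_0=I$ and $U_t=U_{t-1}+\phi(z_t)\otimes\phi(z_t)$, where $z_t$ maximizes $\|\phi(z)\|_{U_{t-1}^{-1}}$. Put $U=U_n$, so that $\ln\det U\le2\gamma_n$. Since $s\le2\ln(1+s)$ on $[0,1]$, every $x$ satisfies
\begin{equation}\label{eq:greedy}
n\|\phi(x)\|_{U^{-1}}^2\le\sum_{t=1}^n\|\phi(z_t)\|^2_{U_{t-1}^{-1}}\le2\ln\det U\le4\gamma_n.
\end{equation}
Hence $\ln\det(I+n\Sigma_\pi)\le\ln\det(U+n\Sigma_\pi)\le\ln\det U+n\tr(U^{-1}\Sigma_\pi)\le6\gamma_n$.

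(iii) Let $\eta=2\sqrt{\gamma_n/n}$. Let $E$ be the span of the eigenvectors of $U$ with eigenvalue at least $e$, and let $u_1,\dots,u_q$ be these eigenvalues. Then $q\le2\gamma_n$. By \eqref{eq:greedy}, the component of $\phi(x)$ orthogonal to $E$ has norm at most $\sqrt e\,\eta$. Its component in $E$ lies in the ellipsoid with semi-axes $\eta\sqrt{u_1},\dots,\eta\sqrt{u_q}$, which contains the ball of radius $\eta$.

Choose a maximal set of points whose components in $E$ are $\eta$-separated. The open balls of radius $\eta/2$ around these components are disjoint and lie in the ellipsoid dilated by $3/2$. Comparing volumes, there are at most $3^q\sqrt{u_1\cdots u_q}\le e^{4\gamma_n}$ points. They form a net of radius $(1+2\sqrt e)\eta\le5\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:conf}}

\paragraph{Preliminaries.}
For a fixed design, all our operators are functions of $\Sigma=\Sigma_\pi$. On an eigenvector with eigenvalue $s\in[0,1]$, the operators $P_r$ and $W_r$ act as $\lambda_r/(s+\lambda_r)$ and $\lambda_rs/(s+\lambda_r)$. For $r<m$, the operator $F_r$ acts as $\lambda_rs/((s+\lambda_r)(2s+\lambda_r))$. Therefore
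\begin{gather}
0\preceq P_r\preceq I,\qquad P_r\Sigma P_r\preceq W_r\preceq\Sigma\preceq I,\qquad W_r\preceq\lambda_rI,\label{eq:ops1}\\
F_r\succeq0,\qquad\sum_{r=1}^mF_r=P_1,\qquad\text{and, for }r<m,\quad W_{r+1}\preceq W_r,\quad F_r\preceq W_r/\lambda_r.\label{eq:ops2}
\end{gather}
Until the last step we fix $r$ and drop it from the notation. For $t\in\T$, let $\zeta_t=y_tP_t\phi(x_t)-W_tf_{i_t}$. For $t\notin\T$, set $W_t=0$ and $\zeta_t=0$. Define
\[
S_t=\sum_{s\le t}\zeta_s,\qquad G_t=\sum_{s\le t}W_sg_{i_s},\qquad h_t=V_t^{-1}G_t,\qquad\tau_t=\tr(V_t^{-1}W_t).
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:decomp}
\hat\theta_t-f_{i_t}=V_t^{-1}S_t-\alpha V_t^{-1}\favg+h_t-g_{i_t}.
\end{equation}
Since $1-s\le-\ln s$, we have $\tau_t=\tr(I-V_t^{-1}V_{t-1})\le\ln\det V_t-\ln\det V_{t-1}$. With $W_t\preceq\Sigma_t$, this gives
\begin{equation}\label{eq:potential}
\sum_{t\le T}\tau_t\le\ln\det\Big(I+\alpha^{-1}\sum_{t\in\T}\Sigma_t\Big)\le\Gamma(T/\alpha).
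\end{equation}

\paragraph{Bounding the bias error.}
We use the be-the-leader argument. We have $\|h_t\|_{V_t}^2=\max_h\{2\ip h{G_t}-\|h\|_{V_t}^2\}$, with the maximum attained at $h_t$. Using $h_t$ as a candidate at time $t-1$,
\[
\|h_t\|_{V_t}^2-\|h_{t-1}\|_{V_{t-1}}^2\le2\ip{h_t}{W_tg_{i_t}}-\|h_t\|_{W_t}^2=\|g_{i_t}\|^2_{W_t}-\|h_t-g_{i_t}\|^2_{W_t}.
\]
Summing and using $W_s\preceq\lambda_rI$, we obtain for every $t$
\begin{equation}\label{eq:btl}
\|h_t\|_{V_t}^2+\sum_{s\le t}\|h_s-g_{i_s}\|_{W_s}^2\le\lambda_r\epsilon^2|\T|.
\end{equation}

\paragraph{Bounding the variance error.}
Let $\E_t$ be the expectation given everything determined before $x_t$ is drawn. For $|w|\le1$, the inequality $e^z\le z+e^{z^2}$ and convexity give $e^{wy}\le1+wy+w^2(e^{y^2}-1)$. Take $w=\ip a{P_t\phi(x_t)}$ for a predictable vector $a$ with $\|a\|\le1$. Then $\E_t[wy_t]=\ip a{W_tf_{i_t}}$, and $\E_tw^2\le\|a\|_{W_t}^2$ by \eqref{eq:ops1}. With \eqref{eq:norm}, we get
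\begin{equation}\label{eq:mgf}
\E_t\exp\ip a{\zeta_t}\le\exp\|a\|^2_{W_t}.
\end{equation}
We claim that, with probability at least $1-2T|\X_0|e^{-L}$,
\begin{equation}\label{eq:noise}
|\ip v{V_t^{-1}S_t}|\le2\sqrt\alpha\,\|v\|_{V_t^{-1}}\qquad\text{for all }t\in\T\text{ and }v=F_t\phi(x),\ x\in\X_0.
\end{equation}

\emph{Case (a).} Fix $t$ and $v\ne0$. The vector $a=\pm\sqrt\alpha\,V_t^{-1}v/\|v\|_{V_t^{-1}}$ is deterministic and $\|a\|_{V_t}^2=\alpha$. Hence $\|a\|\le1$ and $\sum_{s\le t}\|a\|^2_{W_s}\le\alpha$. By \eqref{eq:mgf} and Markov's inequality, $\PP(\ip a{S_t}>2\alpha)\le e^{-\alpha}\le e^{-L}$. A union bound over $t$, $x$ and the sign proves \eqref{eq:noise}.

\emph{Case (b).} By Cauchy--Schwarz, it suffices to show that $Q_t=\|S_t\|_{V_t^{-1}}^2$ stays at most $4\alpha$. Let $a=V_t^{-1}S_{t-1}$, which is predictable because $V_t$ is. We have
\[
Q_{t-1}\ge2\ip a{S_{t-1}}-\|a\|^2_{V_{t-1}}=\|S_{t-1}\|^2_{V_t^{-1}}+\|a\|^2_{W_t},
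\]
and therefore
\[
Q_t-Q_{t-1}\le-\|a\|_{W_t}^2+2\ip a{\zeta_t}+\|\zeta_t\|^2_{V_t^{-1}}.
\]
Suppose that $Q_{t-1}\le4\alpha$ and $t\in\T$. Then $\alpha\|a\|^2\le\|a\|_{V_t}^2\le4\alpha$, so \eqref{eq:mgf} applies to $a/2$.

Next, let $q_t=\|P_t\phi(x_t)\|^2_{V_t^{-1}}$. It satisfies $q_t\le1$ and $\E_tq_t\le\tau_t$. Also, $\|W_tf_{i_t}\|^2_{V_t^{-1}}\le\tau_t\|f_{i_t}\|_{W_t}^2\le\tau_t$. Thus $\|\zeta_t\|_{V_t^{-1}}^2\le2q_ty_t^2+2\tau_t$, and convexity and \eqref{eq:norm} give
\[
\E_t\exp\big(\tfrac14\|\zeta_t\|^2_{V_t^{-1}}\big)\le e^{\tau_t/2}\big(1+\tfrac12\E_tq_t\big)\le e^{\tau_t}.
\]
By Cauchy--Schwarz,
\[
\E_t\,e^{(Q_t-Q_{t-1})/8}\le e^{-\|a\|_{W_t}^2/8}\big(\E_te^{\ip{a/2}{\zeta_t}}\big)^{1/2}e^{\tau_t/2}\le e^{\tau_t/2}.
\]
The resulting inequality is trivial for $t\notin\T$. So $\exp(Q_t/8-\frac12\sum_{s\le t}\tau_s)$, stopped when $Q_t$ first exceeds $4\alpha$, is a supermartingale starting at $1$. If it is stopped, its value is at least $\exp((\alpha-\Gamma(T/\alpha))/2)\ge e^L$ by \eqref{eq:potential}. This has probability at most $e^{-L}$, which proves \eqref{eq:noise}.

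\paragraph{Overall error bound.}
Assume that \eqref{eq:noise} holds for all $r\in[m]$. Fix $t\in\T$ and $x\in\X_0$. Set $z_{t,r}=h_{t,r}-g_{i_t}$ for $r<m$, set $z_{t,m}=-g_{i_t}$, and define
\[
b_t^2=\sum_{r=1}^m\|z_{t,r}\|^2_{F_{t,r}}.
\]
By \eqref{eq:ops2}, \eqref{eq:btl} and $F_{t,m}\preceq I$, we have $\sum_{t\in\T}b_t^2\le m\epsilon^2|\T|$.

Let $v_r=F_{t,r}\phi(x)$. The error to be bounded is $\sum_r\ip{v_r}{\hat\theta_{t,r}-f_{i_t}}$. We have $\|\alpha V_{t,r}^{-1}\favg\|_{V_{t,r}}\le\sqrt\alpha$. By \eqref{eq:btl} and the assumption on $\lambda_m$, also $\|h_{t,m}\|_{V_{t,m}}\le\sqrt\alpha$. Hence \eqref{eq:decomp} and \eqref{eq:noise} bound the absolute error by
\[
4\sqrt\alpha\sum_{r=1}^m\|v_r\|_{V_{t,r}^{-1}}+\Big|\sum_{r=1}^m\ip{F_{t,r}\phi(x)}{z_{t,r}}\Big|.
\]
The second term is at most $b_t\|\phi(x)\|_{P_{t,1}}$, by Cauchy--Schwarz and $\sum_rF_{t,r}=P_{t,1}$. For the first term, \eqref{eq:ops2} gives $V_{t,r+1}\preceq V_{t,r}$, so for $r<m$
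\[
\|v_r\|_{V_{t,r}^{-1}}\le\|P_{t,r}\phi(x)\|_{V_{t,r}^{-1}}+\|P_{t,r+1}\phi(x)\|_{V_{t,r+1}^{-1}}.
\]
As $v_m=P_{t,m}\phi(x)$, the first term is at most $8\sqrt\alpha\sum_r\|P_{t,r}\phi(x)\|_{V_{t,r}^{-1}}\le8\sigma_t(x)$. \qed

\section{Guarantees for Online Learning}

\subsection{Proof of Lemma~\ref{lem:count}}

Let $t\in\T_\ell$. Since $W_r(\pi)=\lambda_rI-\lambda_r^2(\Sigma_\pi+\lambda_rI)^{-1}$, its derivative with respect to $\pi(x)$ is $P_r\phi(x)\otimes P_r\phi(x)$. Hence the partial derivative of $\Phi_t$ with respect to $\pi(x)$, at $\pi_t$, is $w_t^2(x)$. First-order optimality on the simplex and \eqref{eq:ops1} give
\[
\max_{x\in A}w_t^2(x)\le\E_{x\sim\pi_t}w_t^2(x)\le\frac L{n_\ell}\tr\big(\Sigma_t(\Sigma_t+\lambda_1I)^{-1}\big)+\alpha m\sum_{r=1}^m\tau_{t,r}.
\]
Since $s/(1+s)\le\ln(1+s)$, the first term is at most $L\,\Gamma(1/\lambda_1)/n_\ell\le\Delta_\ell^2/2$. So the second term exceeds $\Delta_\ell^2/2$ in every round that is not precise. By \eqref{eq:potential}, its sum over $\T_\ell$ is at most $\alpha m^2\Gamma(T/\alpha)\le H$. Thus at most $2H/\Delta_\ell^2=Mn_\ell$ rounds of $\T_\ell$ are not precise. Each of the at most $2M$ blocks has at most $n_\ell$ precise rounds at level $\ell$. \qed

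\subsection{Proof of Theorem~\ref{thm:main}}

We work in the normalized units \eqref{eq:norm} until the last line. Only levels $\ell<T$ can be played. We have $m\le M\le T$ and $\lambda_m\epsilon^2T\le L\le\alpha$. We number the blocks, of which there are at most $T$, in order of appearance.

\paragraph{The shared estimates.}
For adaptive sequences, Theorem~\ref{thm:conf}(b) applies to each $\T_\ell$. For oblivious sequences, we show that Theorem~\ref{thm:conf}(a) applies conditionally.

Attach to each pair $(t,\ell)$ an independent seed, consisting of a uniform variable and a noise variable. If round $t$ is played at level $\ell$, generate $x_t$ and $\xi_t$ from this seed. The level is predictable, so the law of the process is unchanged. Let $\mathcal G_\ell$ be the $\sigma$-field generated by the seeds of all levels below $\ell$.

We claim that the time at which each block enters level $\ell$, if it does, and its active set at that time are $\mathcal G_\ell$-measurable. For $\ell=0$ this holds because the task sequence determines the blocks. Assume it for $\ell$, and go through the rounds in order. Whether $t\in\T_\ell$ is determined by the entry times and by which earlier rounds of $\T_\ell$ were precise. If $t\in\T_\ell$, then $\pi_t$ and $w_t$ are determined by the active set and the earlier designs of level $\ell$. None of this involves the actions or rewards of level $\ell$. So $\T_\ell$, its designs, and its precise rounds are $\mathcal G_\ell$-measurable. The entry times and active sets at level $\ell+1$ are functions of these and of the seeds of level $\ell$, which completes the induction.

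The seeds of level $\ell$ are independent of $\mathcal G_\ell$, so case (a) applies given $\mathcal G_\ell$. For both kinds of sequences, the conclusion of Theorem~\ref{thm:conf} therefore holds at all levels, except with probability $2T^3|\X_0|e^{-L}$.

\paragraph{The individual estimates.}
In a precise round of level $\ell$, every active $x$ satisfies
\begin{equation}\label{eq:lev}
\|\phi(x)\|^2_{(\Sigma_t+\lambda_1I)^{-1}}\le c_\ell\Delta_\ell=\frac{2H}{ML},\qquad\text{and hence}\qquad\|\phi(x)\|_{P_{t,1}}^2\le\frac{2H}{\epsilon^2T}.
\end{equation}
We have $\E_tZ_t(x)=\ip{(I-P_{t,1})\phi(x)}{f_{i_t}}$. By \eqref{eq:norm}, the second moment of $y_t$ given the past and $x_t$ is at most $1$, so \eqref{eq:lev} gives $\E_tZ_t(x)^2\le c_\ell\Delta_\ell$. Clipping therefore changes the mean by at most $\E_tZ_t(x)^2/c_\ell\le\Delta_\ell$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_t\exp\big(\pm(\bar Z_t(x)-\E_t\bar Z_t(x))/c_\ell\big)\le e^{\Delta_\ell/c_\ell}=e^{L/n_\ell}.
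\]
For fixed $(j,\ell,x)$, the precise rounds of phase $(j,\ell)$ in which $x$ is active are predictable, and there are at most $n_\ell$ of them. By Markov's inequality for the associated supermartingale, the sum of $\bar Z_t(x)-\E_t\bar Z_t(x)$ over these rounds has absolute value at most $2Lc_\ell=2n_\ell\Delta_\ell$, except with probability $2e^{-L}$.

A union bound over $(j,\ell,x)$ brings the total failure probability to at most $4T^3|\X_0|e^{-L}\le\delta$. From now on we assume that no failure occurs.

\paragraph{Error of a completed phase.}
In the separate case, let $f^{(j)}$ be the function of the task of block $j$, and let $\omega=0$. In the pooled case, let $f^{(j)}=\favg$ and $\omega=\epsilon$. In both cases, $|f_{i_t}-f^{(j)}|\le\omega$ pointwise in every round of block $j$. For a completed phase, define
\[
\beta_{j,\ell}=\omega+\sqrt{\frac{2H}{\epsilon^2T}}\cdot\frac1{n_\ell}\sum_tb_t,
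\]
where the sum runs over its precise rounds. For all other phases, let $\beta_{j,\ell}=0$.

Averaged over the precise rounds of a completed phase, $\bar Z_t(x)$ estimates $\ip{(I-P_{t,1})\phi(x)}{f_{i_t}}$ within $3\Delta_\ell$. In each of these rounds, $\mu_t(x)$ estimates $\ip{P_{t,1}\phi(x)}{f_{i_t}}$ as in Theorem~\ref{thm:conf}, with $\sigma_t(x)\le\Delta_\ell$. By \eqref{eq:lev}, every $x$ active during the phase satisfies
\begin{equation}\label{eq:phase}
|\hat f_{j,\ell}(x)-f^{(j)}(x)|\le11\Delta_\ell+\beta_{j,\ell}.
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:count}, $\sum_{t\in\T_\ell}b_t\le\epsilon\sqrt m\,|\T_\ell|\le3\epsilon\sqrt m\,Mn_\ell$. There is only one block when $\omega>0$, so
\begin{equation}\label{eq:totalbias}
\sum_j\beta_{j,\ell}\le\omega+3M\sqrt{2mH/T}\qquad\text{for every }\ell.
\end{equation}

\paragraph{Effect of an elimination.}
Consider a completed phase, and abbreviate $f=f^{(j)}$, $\hat f=\hat f_{j,\ell}$ and $\beta=\beta_{j,\ell}$. Let $x^\circ$ maximize $f$ on the active set before the elimination. By \eqref{eq:phase}, every surviving $x$ has $f(x)\ge f(x^\circ)-44\Delta_\ell-2\beta$.

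If $x^\circ$ is eliminated, a maximizer $\hat x$ of $\hat f$ survives and has $\hat f(\hat x)>\hat f(x^\circ)+22\Delta_\ell$. Then \eqref{eq:phase} gives $f(\hat x)\ge f(x^\circ)-2\beta$. So the best active value drops by at most $2\beta$ in either case. By induction, every $x$ that is active for block $j$ at level $\ell\ge1$ satisfies
\begin{equation}\label{eq:gap}
\max_{\X_0}f^{(j)}-f^{(j)}(x)\le44\Delta_{\ell-1}+2\sum_{\ell'<\ell}\beta_{j,\ell'}=88\Delta_\ell+2\sum_{\ell'<\ell}\beta_{j,\ell'}.
\end{equation}

\paragraph{Summing the regret.}
Let $R_0$ be the normalized regret against the best actions in $\X_0$. Rounds of level $0$ cost at most $2$ each. Replacing $f^{(j)}$ by $f_{i_t}$ costs at most $2\omega$ per round. Blocks have at most $2T/M$ rounds, so \eqref{eq:gap} yields
\[
R_0\le2|\T_0|+88\sum_{\ell\ge1}\Delta_\ell|\T_\ell|+\frac{4T}M\sum_{j,\ell}\beta_{j,\ell}+2\omega T.
\]
By Lemma~\ref{lem:count}, $|\T_0|\le3M$ and $\Delta_\ell|\T_\ell|\le\min\{\Delta_\ell T,\,6H/\Delta_\ell\}$. Since $\Delta_\ell$ halves at each level, these minima sum to at most $4\sqrt{6HT}$. Phases can be completed at no more than $J=1+\log_4T$ levels. With \eqref{eq:totalbias},
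\begin{equation}\label{eq:final}
R_0\le6M+352\sqrt{6HT}+12J\sqrt{2mHT}+(4J+2)\,\omega T.
\end{equation}
Let $\Lambda=\alpha\Gamma(T/\alpha)+NL\,\Gamma(\epsilon^2T/(NL))$. We bound each term using Proposition~\ref{prop:gain}(i).
\begin{itemize}
\item In the separate case, $H\le m^2\Lambda$ and $\omega=0$. Also $\Lambda\ge NL\ln2\ge M$ and $T\ge M$, so $M\le\sqrt{\Lambda T}$.
\item In the pooled case, $m=1$ and $\Gamma(\epsilon^2T/L)\le N\Gamma(\epsilon^2T/(NL))$, so $H\le\Lambda$. Also $\Lambda\ge\alpha\ln(1+1/\alpha)\ge1/2$ and $\Lambda\ge NL\ln(1+\epsilon^2T/(NL))\ge\epsilon^2T/2$. Thus both $M$ and $\omega T$ are at most $\sqrt{2\Lambda T}$.
\end{itemize}
In both cases \eqref{eq:final} is $O(Jm^{3/2}\sqrt{\Lambda T})$, and $J$ and $m$ are $O(\ln(2T))$. In the original units, $\Rmt(T)\le3BR_0+B\rho T$, which is the first claim. The second follows because $\Gamma$ is nondecreasing and $L\ge1$. \qed

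\section{Active Learning and Lower Bounds}

\subsection{A family of hard functions}

The construction in the next lemma is that of \cite[Section~2]{ma}. We prove it in the form that we need.

\begin{lem}\label{lem:hard}
For $u>0$, let $D(u)=\frac\kappa6\sqrt{\Gamma(u)/(1+\ln(1+u))}$. There is a random $v\in\mathcal H$ such that $\|v\|^2\le u$ and, for every $x\in\X$,
\[
\E\,v(x)^2\le1,\qquad\PP\Big(\max_\X v-v(x)\ge D(u)\Big)\ge\frac12.
\]
\end{lem}

\begin{proof}
We may assume $\kappa>0$. Let $\pi$ attain $\Gamma(u)$, and set $G=(\Sigma_\pi+I/u)^{-1}$ and $q=\tr(G\Sigma_\pi)\le u$. First-order optimality gives $\|\phi(x)\|_G^2\le q$ for all $x$. The mean of the left side under $\pi$ is $q$, so equality holds $\pi$-almost surely. Applying $\ln(1+s)\le\frac s{1+s}(1+\ln(1+s))$ to the eigenvalues of $u\Sigma_\pi$ gives $\Gamma(u)\le q(1+\ln(1+u))$. Hence $D(u)\le\kappa\sqrt q/6$.

If $q\ge8$, let $v=G\phi(z)/\sqrt q$ with $z\sim\pi$. Then $\|v\|^2\le u$ because $G\preceq uI$, and $v(z)=\sqrt q$ almost surely. Moreover, $\E v(x)^2=\|\phi(x)\|^2_{G\Sigma_\pi G}/q\le1$. So $v(x)\le\sqrt2$ with probability at least $1/2$. On that event the gap is at least $\sqrt q/2\ge D(u)$, since $\kappa\le2$.

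If $q<8$, take $z,z'$ with $\|\phi(z)-\phi(z')\|=\kappa$, and let $s=\min\{1,\sqrt u\}\ge\sqrt{q/8}$. Let $v=\pm s(\phi(z)-\phi(z'))/\kappa$ with a uniform sign, so that $\|v\|=s$. At any $x$, the gaps for the two signs sum to at least $s\kappa$. One of them is therefore at least $s\kappa/2\ge\kappa\sqrt q/6$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The cost of the deviations.}
Let $u=\epsilon^2T/N$ and $\eta=\frac14\sqrt{N/T}$. Draw $v_1,\dots,v_N$ from Lemma~\ref{lem:hard} and fair bits $\chi_1,\dots,\chi_N\in\{0,1\}$, all independently. Set $f_i=\eta\chi_iv_i$. Then $\|f_i\|\le\epsilon/4$, so \eqref{eq:model} holds.

Let $T_i$ be the number of queries to task $i$. At least $N/2$ tasks have $\E T_i\le2T/N$; fix one of them. Let $\PP_0$ and $\PP_1$ be the joint laws of $v_i$, the other tasks, and the whole interaction, given $\chi_i=0$ and $\chi_i=1$ respectively. Under $\PP_0$, the function $v_i$ is independent of the interaction. The chain rule gives
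\[
\mathrm{KL}(\PP_0\|\PP_1)=\frac{\eta^2}2\,\E_{\PP_0}\sum_{t:\,i_t=i}v_i(x_t^i)^2\le\frac{\eta^2}2\,\E_{\PP_0}T_i\le\eta^2\,\E T_i\le\frac18.
\]
By Pinsker's inequality, the two laws are within total variation distance $1/4$. For each $t$, the event $\{\max v_i-v_i(x_t^i)\ge D(u)\}$ has probability at least $1/2$ under $\PP_0$, and hence at least $1/4$ under $\PP_1$. So $\E[\max f_i-f_i(x_t^i)]\ge\eta D(u)/8$. Summing over these tasks and over the rounds,
\[
\E\Ral(T)\ge\frac{T\eta D(u)}{16}=\frac{\sqrt{NT}}{64}\,D(\epsilon^2T/N).
\]

\paragraph{The cost of the shared function.}
Now let $u=T$ and $\eta=1/(4\sqrt T)$. Let all tasks equal $\eta\chi v$, for one fair bit $\chi$ and one draw $v$. Again \eqref{eq:model} holds. The laws given $\chi=0$ and $\chi=1$ have divergence at most $\eta^2T/2\le1/8$. The same argument now applies to every task and gives $\E\Ral(T)\ge\sqrt T\,D(T)/32$.

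\paragraph{Conclusion.}
Both values of $u$ are at most $4T$. So the larger of the two bounds is at least $c\kappa\,\mathcal R(T,N,\epsilon)/\sqrt{\ln(2T)}$, and some realization of the tasks has at least this expected regret.

For an online learner, apply this to its uniform-query version. The identity $\E\Ral(T)=\E\Rmt(T)$ gives the bound for i.i.d.\ uniform task indices, and hence for some fixed task sequence. \qed

\end{document}
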